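# A short proof of quadratic and $O(\sqrt n\,L)$ convergence of the predictor–corrector algorithm for monotone LCP with a strictly complementary solution

Claude

*Autonomous unpublished manuscript*

Ye and Anstreicher proved that the $O(\sqrt n\,L)$-iteration predictor–corrector algorithm, started near the central path of a monotone linear complementarity problem (LCP), drives the gap to zero Q-quadratically whenever a strictly complementary solution exists. We give a short, self-contained proof of this theorem. The key estimate follows from one componentwise identity, monotonicity and the Cauchy–Schwarz inequality. The proof needs no least-squares characterization of the search direction, no scaling matrices, no Hoffman-type theorem, and no upper or lower bounds on the large components of the iterates. It gives a quadratic inequality, with an explicit constant, at every iteration.

*Key words:* Linear complementarity problem, predictor–corrector algorithm, strict complementarity, quadratic convergence.

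## 1. Introduction

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem (LCP) asks for $x,s\in\mathbb R^n$ with
$$s=Mx+q,\qquad (x,s)\ge 0,\qquad xs=0,$$
where $xs$ is the componentwise product. We reserve the word *pair* for a point $(x,s)$ with $s=Mx+q$, whatever the signs of its entries. A pair is *feasible* if it is nonnegative, *strictly feasible* if it is positive, and *complementary* if $xs=0$. A solution is thus a feasible complementary pair. The assumptions are as follows.

(A1) A strictly feasible pair exists.

(A2) $u^{\mathrm T}Mu\ge0$ for all $u\in\mathbb R^n$. ($M$ need not be symmetric.)

(A3) Some solution $(x^*,s^*)$ is strictly complementary, that is, $x^*+s^*>0$.

Assumptions (A1) and (A2) are in force throughout. By (A2), any two pairs satisfy
$$(x-x')^{\mathrm T}(s-s')\ge0. \tag{1}$$
The *gap* of a feasible pair is $x^{\mathrm T}s$. A sequence of gaps $g_k$ tends to zero *Q-quadratically* if $g_k\to0$ and $g_{k+1}=O(g_k^2)$.

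The predictor–corrector algorithm is due to Mizuno, Todd and Ye [7]. Its quadratic convergence for linear programming was proved by Ye, Güler, Tapia and Zhang [13] and by Mehrotra [6]. Ji, Potra and Huang [3] extended the algorithm and its $O(\sqrt n\,L)$ bound to monotone LCP. Ye and Anstreicher [12, Theorem 4.1] then proved quadratic convergence under (A1)–(A3), without assuming that the solution is unique or that the iterates converge. This is the theorem proved here.

The difficulty is to show that the predictor direction $(d_x,d_s)$ satisfies $\|d_xd_s\|=O((x^{\mathrm T}s)^2)$. Two approaches to such estimates are relevant.

- *Least squares.* Ye and Anstreicher show that part of the direction solves a weighted least-squares problem. This takes two lemmas on nonsymmetric positive semi-definite matrices, and the weights are controlled by the bounds of Güler and Ye [2] on the iterates. For textbook accounts of this approach see [10, 11].
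- *Comparison with a nearby complementary point.* Potra and Sheng [8] gave a criterion for superlinear convergence in semidefinite programming. It is based on a scaled matrix version of the product $(x-\bar x)(s-\bar s)$, where $(\bar x,\bar s)$ lies in a linear manifold containing the solutions. Tseng [9] derived superlinear convergence of path-following methods from error bounds on the distance to the solution set.

The second approach is the closest to ours, and we borrow its idea of a comparison point. Carried out for LCP with the standard tools, it runs as follows. One writes a second Newton system for the difference between the Newton point and $(\bar x,\bar s)$, and estimates its solution in norms scaled by $D=\operatorname{diag}(\sqrt{x_j/s_j})$. One then bounds the iterates to control $D$ and $D^{-1}$, removes the scaling, and reassembles $d_xd_s$.

Our contribution is to replace all of these steps by the identity (10) below. It bounds $d_xd_s$ directly by $(x-\bar x)(s-\bar s)$, without estimating either $d_x$ or $d_s$. The comparison point need not be nonnegative, so a linear system produces it.

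Section 2 describes the algorithm and, for completeness, proves the standard estimates for its two steps. The two lemmas of Section 3 are the whole of the local analysis. The theorem is deduced in Section 4, and Section 5 adds some remarks.

## 2. The predictor–corrector algorithm

The arguments in this section are those of [3, 4, 7], with convenient constants. Let $\|\cdot\|$ denote the Euclidean norm and its induced matrix norm. Let $e$ be the vector of ones, and let $Pv=v-(e^{\mathrm T}v/n)e$ be the orthogonal projection onto $e^\perp$. For a pair $(x,s)$ write $z=xs$ and $\mu=x^{\mathrm T}s/n$, so that $Pz=z-\mu e$. Put
$$\mathcal N(\alpha)=\{(x,s)\text{ strictly feasible}:\ \|Pz\|\le\alpha\mu\}.$$
On $\mathcal N(\alpha)$ we have $z_j\ge(1-\alpha)\mu$ for all $j$. Fix $0<\beta\le\frac14$.

At a strictly feasible pair, the predictor direction ($\gamma=0$) and the corrector direction ($\gamma=1$) are defined by
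$$s\,d_x+x\,d_s=\gamma\mu e-z,\qquad d_s=Md_x. \tag{2}$$
This square system is nonsingular, because a solution of the homogeneous system satisfies $0\le d_x^{\mathrm T}d_s=-\sum_j(s_j/x_j)(d_x)_j^2$ and so vanishes.

Set $h=d_xd_s$, and note that $e^{\mathrm T}h\ge0$ by (A2). Along the pairs $(x(t),s(t))=(x+td_x,\,s+td_s)$, $0\le t\le1$, the values of $z$ and $\mu$ satisfy
$$z(t)=(1-t)z+t\gamma\mu e+t^2h, \tag{3}$$
$$\mu(t)=(1-t+t\gamma)\mu+t^2e^{\mathrm T}h/n, \tag{4}$$
$$\|Pz(t)\|\le(1-t)\|Pz\|+t^2\|h\|. \tag{5}$$

An iteration begins with a *predictor step* from $(x,s)=(x^k,s^k)\in\mathcal N(\beta)$, using $\gamma=0$. Call $\theta\in[0,1]$ *admissible* if
$$\|Pz(t)\|\le2\beta\mu(t)\quad\text{for all }0\le t\le\theta. \tag{6}$$
Let $\bar\theta$ be the unique root in $(0,1]$ of $t^2\|h\|=\beta(1-t)\mu$. It is admissible, since for $t\le\bar\theta$ relations (5) and (4) give $\|Pz(t)\|\le2\beta(1-t)\mu\le2\beta\mu(t)$.

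We allow any admissible step length $\theta\ge\bar\theta$. This covers both rules in [12], namely the largest admissible step and $\bar\theta$ itself. Every such $\theta$ satisfies
$$\beta(1-\theta)\mu\le\theta^2\|h\|. \tag{7}$$

If $\mu(\theta)=0$, the algorithm stops with $(x^{k+1},s^{k+1})=(x(\theta),s(\theta))$. Otherwise it takes a *corrector step*: it solves (2) at $(x(\theta),s(\theta))$ with $\gamma=1$, and a step of length one gives $(x^{k+1},s^{k+1})$.

**Lemma 2.1.** *At a strictly feasible pair, the following hold.*

(i) *If $h\le p$ for a vector $p\ge0$, then $\|h\|\le2e^{\mathrm T}p$.*

(ii) *With $\rho=\sum_j(\gamma\mu-z_j)^2/z_j$, we have $e^{\mathrm T}h\le\rho/4$ and $\|h\|\le\rho/2$.*

**Proof.** For (i), sum the inequalities $|h_j|\le2p_j-h_j$ and use $e^{\mathrm T}h\ge0$. For (ii), apply $4ab\le(a+b)^2$ to the two terms on the left of (2). This gives $h_j\le(\gamma\mu-z_j)^2/(4z_j)$, and both bounds follow, the second by (i). □

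**Lemma 2.2.** *A predictor step from $\mathcal N(\beta)$ ends at a solution or in $\mathcal N(2\beta)$. With $\eta=\frac12\sqrt{\beta/n}$,*
$$\mu(\theta)\le(1-\eta)^2\mu\qquad\text{and}\qquad\mu(\theta)\le(1+1/\beta)\|h\|.$$

**Proof.** By (6), $z_j(t)\ge\mu(t)/2$ on $[0,\theta]$, and by (4), $\mu(t)>0$ for $t<1$. By continuity, $(x(t),s(t))$ is positive for $t<\theta$ and nonnegative at $t=\theta$. The endpoint is therefore a solution if $\mu(\theta)=0$, and lies in $\mathcal N(2\beta)$ otherwise.

Here $\rho=n\mu$. Lemma 2.1(ii) turns (4) and (7) into
$$\mu(\theta)\le(1-\theta/2)^2\mu\qquad\text{and}\qquad2\beta(1-\theta)\le n\theta^2.$$
By the second inequality, either $\theta\ge\frac12$ or $n\theta^2\ge\beta$. In both cases $\theta\ge2\eta$, which proves the first bound. The other bound follows from (4), because $(1-\theta)\mu\le\|h\|/\beta$ by (7), and $e^{\mathrm T}h/n\le\|h\|$. □

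**Lemma 2.3.** *A corrector step from $(x,s)\in\mathcal N(2\beta)$ ends in $\mathcal N(\beta)$, and $\mu(1)\le(1+\beta/(2n))\mu$.*

**Proof.** Since $z_j\ge\mu/2$, we have $\rho\le8\beta^2\mu\le2\beta\mu$. Lemma 2.1(ii) and (4) give $\|h\|\le\beta\mu$ and $\mu\le\mu(1)\le(1+\beta/(2n))\mu$. By (3), $z_j(t)\ge(1-t)z_j+t(1-\beta)\mu>0$ on $[0,1]$, so the pair stays positive. By (5), $\|Pz(1)\|\le\beta\mu\le\beta\mu(1)$. □

The algorithm is therefore well defined. Since $\beta/(2n)\le\eta$ and $(1+\beta/2)(1+\beta)\le2$, the last two lemmas combine to give
$$\mu^{k+1}\le(1-\eta)\mu^k\qquad\text{and}\qquad\mu^{k+1}\le\frac2\beta\,\|h^k\|, \tag{8}$$
where $\mu^k=(x^k)^{\mathrm T}s^k/n$ and $h^k$ is the vector $h$ of the $k$th predictor step.

## 3. Technical results

From now on $h=d_xd_s$ refers to the predictor direction. The first lemma compares $h$ with the corresponding product for the step to an arbitrary complementary pair.

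**Lemma 3.1.** *Let $(x,s)$ be strictly feasible, let $(\bar x,\bar s)$ be any complementary pair, feasible or not, and put $c=(x-\bar x)(s-\bar s)$. Then*
$$\|h\|\le\frac{2\,x^{\mathrm T}s}{\min_jz_j}\,\|c\|.$$
*In particular, $\|h\|\le3n\|c\|$ if $(x,s)\in\mathcal N(\beta)$.*

**Proof.** Partition the indices into sets $B$ and $N$ with $\bar s_B=0$ and $\bar x_N=0$. Let $(x',s')=(x+d_x,\,s+d_s)$. With $\gamma=0$, the first equation of (2) says that $x'_j/x_j+s'_j/s_j=1$. Hence there is a vector $w$ such that
$$(x'_j,s'_j)=\begin{cases}\big((1-w_j)x_j,\ w_js_j\big),&j\in B,\\[2pt] \big(w_jx_j,\ (1-w_j)s_j\big),&j\in N.\end{cases} \tag{9}$$
For every $j$,
$$(x'_j-\bar x_j)(s'_j-\bar s_j)=c_jw_j-z_jw_j^2. \tag{10}$$
Indeed, for $j\in B$ the left side is $(x_j-\bar x_j-w_jx_j)\,w_js_j$ and $c_j=(x_j-\bar x_j)s_j$. For $j\in N$, exchange the roles of $x$ and $s$.

By (1), the left sides of (10) have a nonnegative sum. Thus $\sum_jz_jw_j^2\le c^{\mathrm T}w\le\|c\|\,\|w\|$, and so
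$$\|w\|\le\|c\|/\min_jz_j. \tag{11}$$
Finally, (9) gives $h_j=z_j(w_j-w_j^2)\le z_j\|w\|$. Apply Lemma 2.1(i) with $p=\|w\|z$. The last assertion follows from $\min_jz_j\ge\frac34\mu$. □

It remains to find a complementary pair for which $c$ is small. Fix $(x^*,s^*)$ as in (A3), and define
$$B=\{j:x_j^*>0\},\qquad N=\{j:s_j^*>0\},\qquad\sigma=\min_j(x_j^*+s_j^*)>0.$$
The sets $B$ and $N$ partition the indices. Let $A$ be the $n\times n$ matrix whose $j$th row is that of $M$ for $j\in B$, and that of the identity for $j\in N$. With $A^+$ denoting its pseudoinverse, put
$$K=\|M\|\,\|A^+\|^2/\sigma^2.$$

**Lemma 3.2.** *Assume* (A3). *For every feasible pair $(x,s)$ there is a complementary pair $(\bar x,\bar s)$ with*
$$\|(x-\bar x)(s-\bar s)\|\le K(x^{\mathrm T}s)^2.$$

**Proof.** The vector $r=A(x-x^*)$ has $r_B=s_B$ and $r_N=x_N$, so $r\ge0$. Hence, by (1),
$$\sigma\|r\|\le(x^*+s^*)^{\mathrm T}r=s^{\mathrm T}x^*+x^{\mathrm T}s^*\le x^{\mathrm T}s. \tag{12}$$
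Since $r$ is in the range of $A$, the vector $u=A^+r$ satisfies $Au=r$. This says that the pair $(\bar x,\bar s)=(x-u,\,s-Mu)$ has $\bar s_B=0$ and $\bar x_N=0$, so it is complementary. Moreover,
$$\|(x-\bar x)(s-\bar s)\|\le\|u\|\,\|Mu\|\le\|M\|\,\|A^+\|^2\|r\|^2\le K(x^{\mathrm T}s)^2.\qquad\square$$

Inequality (12) is standard; see, for example, [2]. The lemma is a weak form of Mangasarian's error bound [5]. It is elementary because $(\bar x,\bar s)$ is not required to be feasible.

## 4. Quadratic convergence

We can now prove the theorem of Ye and Anstreicher.

**Theorem 4.1.** *Assume* (A1)–(A3) *and fix $0<\beta\le\frac14$. Let $(x^k,s^k)$ be generated by the algorithm from $(x^0,s^0)\in\mathcal N(\beta)$, and put $g_k=(x^k)^{\mathrm T}s^k$. At every iteration,*
$$g_{k+1}\le\Big(1-\tfrac12\sqrt{\beta/n}\Big)g_k\qquad\text{and}\qquad g_{k+1}\le\frac{6n^2K}{\beta}\,g_k^2. \tag{13}$$
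*Consequently:*

(i) *For $0<\varepsilon<g_0$, the gap is at most $\varepsilon$ within $\lceil2\sqrt{n/\beta}\,\ln(g_0/\varepsilon)\rceil$ iterations. This is $O(\sqrt n\,L)$ when $\ln(g_0/\varepsilon)=O(L)$.*

(ii) *Unless the algorithm stops at an exact solution, $g_k\to0$ Q-quadratically.*

**Proof.** The first inequality in (13) is contained in (8). It gives $g_k\le\exp(-k\eta)\,g_0$, which proves (i). By (8) and Lemmas 3.1 and 3.2,
$$g_{k+1}\le\frac{2n}{\beta}\,\|h^k\|\le\frac{2n}{\beta}\cdot3n\cdot Kg_k^2.$$
This is the second inequality in (13), and together with (i) it proves (ii). □

The $O(\sqrt n\,L)$ bound has the same meaning as in [12]. For integer data of length $L$, the algorithm is started with a gap of at most $2^{O(L)}$ and run to a tolerance $2^{-O(L)}$. The usual initialization and final rounding, which are separate from the iteration analyzed here and in [12], are described in [4].

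## 5. Concluding remarks

The constant in the quadratic inequality of (13) does not depend on the starting point. Assumption (A3) enters only through Lemma 3.2, and that lemma can fail without it. In the example $n=1$, $M=1$, $q=0$ of [12, Proposition 5.1], where convergence is only linear, the only complementary pair is the origin. The product $c$ then equals the gap.

Ye and Anstreicher obtain their theorem from a bound on the direction itself [12, Theorem 3.6], which they also use to study variants with fewer corrector steps. Our proof does not need that bound, but it follows quickly from (9) and (11).

**Proposition 5.1.** *Assume* (A1)–(A3), *and fix $0<\alpha<1$ and a strictly feasible pair $(x^0,s^0)$. The predictor direction satisfies $\|d_x\|+\|d_s\|=O(\mu)$, uniformly over all $(x,s)\in\mathcal N(\alpha)$ with $x^{\mathrm T}s\le(x^0)^{\mathrm T}s^0$.*

**Proof.** By (1), $x^{\mathrm T}s^0+s^{\mathrm T}x^0\le2(x^0)^{\mathrm T}s^0$, so these pairs form a bounded set. In the proof of Lemma 3.1, use the pair and the partition from Lemma 3.2. Then (11) gives $\|w\|\le Kn^2\mu/(1-\alpha)$, and (12) gives $\|r\|\le n\mu/\sigma$. For $j\in B$, (9) shows that $(d_x)_j=-w_jx_j$ and $(d_s)_j=-(1-w_j)r_j$, and both are $O(\mu)$. The case $j\in N$ is symmetric. □

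The ratios $x'_j/x_j$ and $s'_j/s_j$ in (9) are known as the Tapia indicators, and are used to identify the variables that vanish at a solution [1]. In those terms, (11) and Lemma 3.2 show that the indicators are within $O(\mu)$ of their limiting values $0$ and $1$.
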